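# LOW-RANK DENOISERS CAN HIDE HIGH-DIMENSIONAL DISTRIBUTIONS: A SHARP THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Jacobian of a trained diffusion denoiser often has low numerical rank: few singular values carry a fraction $\eta^2$ of its squared Frobenius norm. This has been read as evidence that the data are low-dimensional and can be learned from few samples. We determine what it implies for the exact denoiser of an arbitrary distribution on $\mathbb R^n$. A numerical rank of $o(n)$ forces the intrinsic dimension to be at most $(1-\eta^2+o(1))n$, and this bound is sharp. For every $\alpha<1-\eta^2$, we construct data of dimension at least $\alpha n$ whose mean numerical rank is $O(\log n)$ at every noise level above $\exp(-n^{1/3})$. Any algorithm needs exponentially many samples to learn the class of distributions with this rank profile. In contrast, if the singular values are summed without squaring, low rank bounds both the dimension and the sample complexity, with no geometric assumption and no dependence on $n$.

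## 1 INTRODUCTION

A diffusion model generates data by repeatedly applying a denoiser, so the denoiser is a natural place to look for the geometry of the data. Wang et al. (2024) measured its Jacobian on several image datasets. They counted the singular values needed to capture a fraction $\eta^2$ of the squared Frobenius norm, with $\eta=0.99$. At most noise levels, this *numerical rank* was far below the ambient dimension.

They used the measurement to support a mixture of low-rank Gaussians (MoLRG) as a data model, and to compare the intrinsic dimensions and sample requirements of datasets. Their Lemma 2 goes from the model to a low-rank Jacobian. Drawing conclusions from the measurement requires the opposite direction:

*If the denoiser has low numerical rank across noise levels, how large can the dimension of the data be, and can the data still suffer from the curse of dimensionality?*

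One might expect the discarded singular values to matter little. If the Jacobian has spectral norm at most one and numerical rank $r$, they sum to $O(\sqrt{rn})$. For Gaussian data, moreover, they grow as the noise decreases and soon become visible.

We show that a constant fraction of all directions can nevertheless stay hidden over a very long range of noise levels. We also find the largest such fraction. It is $1-\eta^2$, which is $1.99\%$ for $\eta=0.99$.

### 1.1 Our Contributions

- **What the rank certifies.** For every distribution, a mean numerical rank of at most $r$ bounds the dimension by $(\sqrt r+\sqrt{(1-\eta^2)n})^2$. For the rank defined with unsquared singular values, the bound is $r/\eta^2$ (Theorem 1).
- **A sharp threshold.** Every dimension $\alpha n$ with $\alpha<1-\eta^2$ is compatible with mean numerical rank $O(\log n)$. It is even compatible with a rank independent of $n$, outside an event of any fixed probability (Theorem 2). This is our main result.
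- **Consequences for learning.** Logarithmic numerical rank allows a minimax sample complexity of $(2\sigma)^{-\alpha n}$ at resolution $\sigma$. Low unsquared rank rules this out (Theorem 3).

**Notation.** For $A\succeq0$, let $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$ be its eigenvalues. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and TV for total variation distance. Positive constants $c,C$ may change between occurrences and never depend on a dimension.

## 2 PROBLEM SETUP

Throughout, $x\in\mathbb R^n$ has an arbitrary distribution with finite second moment, and $\eta\in(0,1)$ is fixed.

### 2.1 Preliminaries on Denoiser Jacobians

Let $y=x+\sigma z$, where $z\sim\mathcal N(0,I_n)$ is independent of $x$. Write $p_\sigma$ for the law of $y$ and $\rho=\log\sigma^{-2}$ for the log signal-to-noise ratio (log-SNR). Up to a scalar factor, $p_\sigma$ is the marginal of both the forward process and the exact reverse process. Define
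$$J_\sigma=\nabla_y\mathbb E[x\mid y],\qquad D(\sigma)=\sigma^{-2}\,\mathbb E\|x-\mathbb E[x\mid y]\|^2 .$$
The following facts are standard.

**Lemma 1.** *We have $J_\sigma=\operatorname{Cov}(z\mid y)=\sigma^{-2}\operatorname{Cov}(x\mid y)=I+\sigma^2\nabla^2\log p_\sigma(y)$. Moreover, $D=\mathbb E\operatorname{tr}J_\sigma\le n$, $\mathbb E\exp(\operatorname{tr}J_\sigma/4)\le2^{n/2}$, and*
$$\frac{dD}{d\rho}=D-\mathbb E\|J_\sigma\|_F^2,\qquad \frac{d}{d\rho}I(x;y)=\frac D2. \tag{1}$$

### 2.2 Numerical Rank and Intrinsic Dimension

**Definition 1.** *The numerical rank and the trace rank of a nonzero $A\succeq0$ are*
$$r_2(A)=\min\Big\{r:\sum_{j\le r}\lambda_j^2>\eta^2\sum_j\lambda_j^2\Big\},\qquad r_1(A)=\min\Big\{r:\sum_{j\le r}\lambda_j>\eta\sum_j\lambda_j\Big\}.$$
*Both are zero for $A=0$.*

Here $r_2$ is the statistic in Eq. (47) of Wang et al. (2024). Their Figure 3 plots its mean for trained networks.

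We call $D(\sigma)$ the *dimension at noise level $\sigma$*. Its limit as $\sigma\to0$, when it exists, is the MMSE dimension of Wu & Verdú (2011). By (1), $D(\sigma)$ is the information gained per unit increase of $\log(1/\sigma)$. It tends to $d$ for a Gaussian of rank $d$. For a MoLRG it is small at every noise level.

**Lemma 2.** *A mixture of $K$ Gaussians of rank at most $d$ satisfies $D(\sigma)\le6(d+1)+16\log K$ for all $\sigma>0$.*

## 3 MAIN RESULTS

### 3.1 A Warm-Up Study: What a Low Rank Certifies

Set
$$F_1(r)=r/\eta^2,\qquad F_2(r)=\big(\sqrt r+\sqrt{(1-\eta^2)n}\big)^2 .$$

**Theorem 1.** *Let $k\in\{1,2\}$ and $\sigma<\sigma_1\le\infty$. If $\mathbb E\,r_k(J_s)\le r$ for all $s\in[\sigma,\sigma_1)$, then*
$$D(\sigma)\le\frac{F_k(r)}{1-\sigma^2/\sigma_1^2}.$$

The proof is in Appendix C.1. The trace-rank bound is tight up to a factor of about $1/\eta$, as an isotropic Gaussian on a subspace shows. The numerical-rank bound contains the term $(1-\eta^2)n$ however small $r$ is. The next theorem shows that this term is necessary.

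### 3.2 From an Upper Bound to a Sharp Threshold

Let $\sigma_n=\exp(-n^{1/3})$.

**Theorem 2.** *Fix $0<\alpha<1-\eta^2$ and $\delta\in(0,1)$. There is a constant $C=C(\alpha,\eta)$ such that the following hold for all large $n$.*

*(i) There is a distribution on $\mathbb R^n$ with*
$$\operatorname{tr}\operatorname{Cov}(x)\le n^C,\qquad D(\sigma)\ge\alpha n\quad\text{for all }\sigma\in[\sigma_n,1], \tag{2}$$
*such that*
$$\mathbb P\big(r_2(J_\sigma)>C\log n\big)\le1/n\quad\text{for all }\sigma\ge\sigma_n .$$
*In particular, $\mathbb E\,r_2(J_\sigma)\le1+C\log n$ for all $\sigma\ge\sigma_n$.*

*(ii) Let the noise level be drawn independently from any prescribed law on $[\sigma_n,\infty)$. There is a distribution satisfying (2) for which $r_2(J_\sigma)\le C\log(2/\delta)$ with probability at least $1-\delta$.*

The proof occupies Appendices C.2–C.4. Combining the two theorems gives the threshold.

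**Corollary 1.** *Let $\Delta(n,r)$ be the supremum of $D(1)$ over distributions on $\mathbb R^n$ with $\mathbb E\,r_2(J_\sigma)\le r$ for all $\sigma\ge1$. If $r/\log n\to\infty$ and $r/n\to0$, then*
$$\Delta(n,r)/n\longrightarrow1-\eta^2 .$$

**Remark 1.** Three observations explain the construction.

- *The origin of the threshold.* If $D$ stays near $\beta n$, then (1) forces $\mathbb E\|J_\sigma\|_F^2$ to average $\beta n$. A bulk of $n$ eigenvalues equal to $\beta$ supplies the whole trace, but only $\beta^2n$ of this squared norm. If a few large eigenvalues supply the rest, the bulk has share $\beta$. The numerical rank then ignores it when $\beta<1-\eta^2$.
- *The source of large eigenvalues.* Consider a random codebook in $\mathbb R^b$. While the posterior is settling on a codeword, the Jacobian has an eigenvalue of order $b$. This lasts for a log-SNR interval of order $1/b$. Among $n/b$ independent blocks with staggered transitions, about $n/b^2$ are settling at any time. We take $b$ of order $\sqrt{n/\log n}$.
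- *What the measurement sees.* The numerical rank counts the blocks that are currently settling. The dimension counts the uncertainty remaining in all blocks.

### 3.3 From Dimension to Sample Complexity

Consider estimating $p_\sigma$, the data distribution at resolution $\sigma$, from $N$ independent clean samples.

**Theorem 3.** *The following statements hold.*

*(i) Suppose that $\operatorname{tr}\operatorname{Cov}(x)\le V$ and $\mathbb E\,r_1(J_s)\le r$ for all $s\ge\sigma$. Put $d=r/\eta^2$. The empirical distribution convolved with $\mathcal N(0,\sigma^2I)$ has expected TV error at most $\delta$ whenever*
$$N\ge\delta^{-2}e^{2/\delta}\Big(1+\frac V{d\sigma^2}\Big)^{d/\delta}.$$

*(ii) Fix $0<\alpha<1-\eta^2$. There is $C=C(\alpha,\eta)$ such that the following holds for large $n$ and all $\sigma\in[\sigma_n,1/2]$. Suppose an estimator has expected TV error at most $1/5$ for every distribution with $\operatorname{tr}\operatorname{Cov}(x)\le n^C$ and $\sup_{s\ge\sigma}\mathbb E\,r_2(J_s)\le C\log n$. Then*
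$$N\ge(2\sigma)^{-\alpha n}.$$

**Remark 2.** The proof is in Appendix C.5. At fixed accuracy, polynomial variance and logarithmic rank, part (i) needs $(n/\sigma)^{O(\log n)}$ samples, whereas part (ii) needs $(2\sigma)^{-\Omega(n)}$. The two hypotheses differ only in whether the singular values are squared.

## 4 CONCLUSION & DISCUSSION

A small numerical rank certifies a dimension of about $(1-\eta^2)n$ and, in general, nothing smaller. By itself it does not remove the curse of dimensionality. The trace rank does, and it can be computed from the same singular values.

Our results concern exact posterior means, and the constants in the construction are large. We do not claim that images resemble our examples. The theorems of Wang et al. (2024), which assume a MoLRG, are unaffected. Two questions remain open: whether the logarithm in Theorem 2(i) is necessary, and how $\Delta(n,r)/n$ behaves when $r$ is proportional to $n$.

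# Supplementary Material

Appendix A discusses earlier work. Appendices B and C prove the results of Sections 2 and 3. Appendix D contains two auxiliary lemmas.

For $A\succeq0$ and $\tau>0$, define the clipped energy
$$H_\tau(A)=\sum_j\min\{\lambda_j(A),\tau\}^2 .$$
It is nondecreasing in $\tau$ and in the semidefinite order. By the Hoffman–Wielandt inequality, $\sqrt{H_\tau}$ is 1-Lipschitz in Frobenius norm. At most $H_\tau(A)/\tau^2$ eigenvalues exceed $\tau$, and the squares of the others sum to at most $H_\tau(A)$.

## A RELATED WORKS AND DISCUSSIONS

**Dimension from diffusion models.** Wang et al. (2024) and Chen et al. (2024) bound the Jacobian rank under a MoLRG. Stanczuk et al. (2024), Leung et al. (2025) and Yeats et al. (2025) relate the score, the smoothed density and the denoising loss to the dimension of a data manifold. Graikos et al. (2026) also study the spectra of denoiser Jacobians. The dimension guarantees in this literature start from a geometric model. We know of no earlier sharp bound that starts from the numerical rank alone.

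**Guarantees under low dimension.** Wu & Cai (2026) and Chakraborty et al. (2026) prove learning rates governed by an assumed intrinsic dimension. Aghapour & Bayraktar (2026) control sampling error through mutual information. We ask whether the measured rank can certify such a hypothesis. The dependence on accuracy in Theorem 3(i) is not meant to compete with these rates.

**Borrowed ideas.** Theorem 1 adapts the trace inequality behind the concavity of entropy power (Villani, 2000). Our blocks are superposition codes (Cover, 1972). The abrupt drops in their mean-square error are known (Merhav et al., 2010; Bustin & Shamai, 2013), and Biroli et al. (2024) study a related collapse transition in diffusion models. We also use the posterior martingale of stochastic localization (Eldan, 2013).

These results on codes describe the trace of the posterior covariance. Our new steps are to show that each drop is carried by a few very large eigenvalues (Lemma 3), and to arrange that such eigenvalues are present throughout the range of noise levels.

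## B PROOFS IN SECTION 2

### B.1 Proof of Lemma 1

The formulas for $J_\sigma$ follow by differentiating Bayes' rule. They give $\operatorname{tr}J_\sigma\le\mathbb E[\|z\|^2\mid y]$, so Jensen's inequality yields both moment bounds.

Put $\gamma=\sigma^{-2}$ and $\operatorname{mmse}(\gamma)=D/\gamma$. Then (1) restates the identities
$$\frac{d}{d\gamma}\operatorname{mmse}=-\mathbb E\|\operatorname{Cov}(x\mid y)\|_F^2,\qquad \frac d{d\gamma}I(x;y)=\tfrac12\operatorname{mmse}$$
of Payaró & Palomar (2009) and Guo et al. (2005). ∎

Integrating (1) over an interval $\mathcal I$ of length $h$ gives a bound that we will use repeatedly:
$$\frac1h\int_{\mathcal I}\mathbb E\|J\|_F^2\,d\rho\le\Big(1+\frac1h\Big)\sup_{\mathcal I}D. \tag{3}$$

### B.2 Proof of Lemma 2

Let $\hat x$ be a point nearest to $y$ in the union of the $K$ affine supports. Since $\|y-\hat x\|\le\|y-x\|$, we have $\|\hat x-x\|^2\le2\sigma\langle z,\hat x-x\rangle$.

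Given $x$, the vector $\hat x-x$ lies in one of $K$ fixed linear subspaces of dimension at most $d+1$. With $P_k$ their projectors,
$$D\le4\,\mathbb E\max_k\|P_kz\|^2\le16\log\sum_k\mathbb Ee^{\|P_kz\|^2/4}\le16\log\big(K2^{(d+1)/2}\big).\qquad∎$$

## C PROOFS IN SECTION 3

### C.1 Proof of Theorem 1

We may assume that $x$ is not constant. Applying Cauchy–Schwarz to the leading eigenvalues, and for $k=2$ also to the remaining ones, gives
$$\operatorname{tr}A\le\sqrt{F_k(r_k(A))}\,\|A\|_F .$$
Both $F_k$ are increasing and concave. Cauchy–Schwarz and Jensen's inequality therefore give $D^2\le F_k(r)\,\mathbb E\|J\|_F^2$ on the stated range. Equivalently,
$$\frac d{d\gamma}\,\frac1{\operatorname{mmse}(\gamma)}\ge\frac1{F_k(r)}. \tag{4}$$
Integrate from $\sigma_1^{-2}$ to $\sigma^{-2}$. ∎

### C.2 The Posterior Spectrum of a Random Code

**Lemma 3.** *Fix $0<R\le1/100$ and define $s_0$ by $R=\frac12\log(1+s_0^{-2})$. Fix $0<s_-<s_0<s_+$ and a compact interval $\mathcal W\subset(0,\infty)$ of length $w\in(0,1/2)$. For all large $b$, there are $c_1,\dots,c_M\in\mathbb R^b$ with $M=\lceil e^{bR}\rceil$ and $\|c_i\|^2\le2b$ such that, for $W$ uniform on $[M]$:*

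*(a) $c_W+s_+z$ is within $e^{-cb}$ in TV of $\mathcal N(0,(1+s_+^2)I)$.*

*(b) Both $W$ and the sign can be recovered from $\pm c_W+s_-z$ with error probability at most $e^{-cb}$.*

*(c) The matrix $\Sigma_\gamma=\operatorname{Cov}(c_W\mid c_W+\gamma^{-1/2}z)$ satisfies*
$$\frac1w\int_{\mathcal W}\mathbb EH_{w^2b}(\Sigma_\gamma)\,d\gamma\le C_0b,$$
*where $C_0$ is an absolute constant.*

*Proof.* Draw the $c_i$ independently from $\mathcal N(0,I_b)$.

**Step 1: covering and decoding.** At noise level $s$, let $\iota(c;y)$ be the information density for a standard Gaussian input (see Lemma 6). At the transmitted word, it is a sum of $b$ i.i.d. subexponential terms of mean $\frac12\log(1+s^{-2})$. Choose $\tau/b$ halfway between this mean and $R$.

For $s=s_+$, Lemma 6 bounds the expected TV distance by $e^{-cb}$.

For $s=s_-$, output the unique $i$ with $\max_\pm\iota(\pm c_i;y)>\tau$, together with the sign of $\langle y,c_i\rangle$. The true index passes this test, with the correct sign, except with probability $e^{-cb}$. Each other index passes with probability at most $2e^{-\tau}$, by Markov's inequality.

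Thus (a) and (b) hold, with a smaller $c$, with probability tending to one over the codebook. So does the event
$$\mathcal G=\{3b/4\le\|c_i\|^2\le2b\ \text{ and }\ \langle c_i,c_j\rangle\le b/2\ \text{ for all }i\ne j\},$$
whose complement has probability at most $2Me^{-b/64}+M^2e^{-b/16}$.

**Step 2: the posterior settles quickly.** Fix a codebook in $\mathcal G$. Let $p_i$ be the posterior weights, and put $\bar c=\sum_ip_ic_i$ and $q_i=p_i(1-p_i)$. Then $\langle c_i,c_i-\bar c\rangle\ge(1-p_i)b/4$, so
$$p_i^2\|c_i-\bar c\|^2\ge q_i^2\,b/32 .$$

Realize all noise levels by observing $\gamma c_W+B_\gamma$, with $B$ a Brownian motion. The weights then satisfy the filtering equation
$$dp_i=p_i\langle c_i-\bar c,\,d\tilde B_\gamma\rangle,$$
where $\tilde B$ is the innovation Brownian motion.

Define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''(p)=(p(1-p))^{-1/2}$. Then $0\le\psi'\le\pi$, so $0\le\sum_i\psi(p_i)\le\pi$. Itô's formula applied to this sum gives
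$$\int_0^\infty\mathbb E\sum_iq_i^{3/2}\,d\gamma\le\frac{64\pi}b. \tag{5}$$

**Step 3: distinct codewords interact weakly.** Fix $\gamma$. Write $y=c_W+\gamma^{-1/2}z$, $g=\gamma y/(1+\gamma)$ and $u_i=c_i-g$, and set
$$O=\sum_{i\ne j}p_ip_j\langle u_i,u_j\rangle^2 .$$
In this step, expectations include the random codebook, without conditioning on $\mathcal G$.

Condition on $y$ and on all $\|c_i\|$ and $\langle c_i,y\rangle$. This fixes the weights. The joint density of the codebook and $y$ depends only on the conditioned quantities. Hence the components of the $c_i$ orthogonal to $y$ have independent uniform directions.

With $a_i=\langle u_i,y\rangle/\|y\|$, the conditional mean of $\langle u_i,u_j\rangle^2$ is therefore at most
$$a_i^2a_j^2+\frac{\|u_i\|^2\|u_j\|^2}{b-1}.$$
Summing and using Jensen's inequality, we obtain
$$\mathbb EO\le\mathbb E\sum_ip_i\Big(a_i^4+\frac{\|u_i\|^4}{b-1}\Big)=\mathbb E\Big[a_W^4+\frac{\|u_W\|^4}{b-1}\Big]\le Cb. \tag{6}$$
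The last bound holds because $u_W$ is a centered Gaussian, independent of $y$, with covariance at most $I$.

**Step 4: clipping.** Put $\theta=w^2$ and $A=\sum_{p_i<\theta}p_iu_iu_i^T$. Work on $\mathcal G\cap\{\|g\|^2\le2b\}$, where $\|u_i\|^2\le8b$ for all $i$. For $p_i<\theta$ we have $p_i^2\le w(2q_i)^{3/2}$. Thus
$$\|A\|_F^2\le O+Cwb^2\sum_iq_i^{3/2}.$$
A covariance is dominated by the second moment about any point. We apply this in two cases.

If every $p_i\le1-\theta$, then $\Sigma_\gamma\preceq A+\sum_{p_i\ge\theta}p_iu_iu_i^T$. Eigenvalue interlacing gives
$$H_{\theta b}(\Sigma_\gamma)\le\|A\|_F^2+\theta^2b^2\,\#\{i:p_i\ge\theta\},$$
and each counted index satisfies $\theta^2\le w(2q_i)^{3/2}$.

If some $p_k>1-\theta$, all other weights are below $\theta$. Centering at $c_k$ gives
$$\Sigma_\gamma\preceq2A+2(1-p_k)u_ku_k^T,$$
and $(1-p_k)^2\le w(2q_k)^{3/2}$.

In both cases, with an absolute constant $C$,
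$$H_{\theta b}(\Sigma_\gamma)\le8\,O+Cwb^2\sum_iq_i^{3/2}.$$
The event $\|g\|^2>2b$ has probability at most $e^{-cb}$, and $H_{\theta b}\le b^3$ always. By (5) and (6), the left side of (c), multiplied by $\mathbf 1_{\mathcal G}$, has mean at most $Cb$ over the codebook. Markov's inequality and Step 1 now give a codebook with all the required properties. ∎

### C.3 From One Code to a Multiscale Block

**Lemma 4.** *Fix $\beta\in(0,1)$ and $\varepsilon>0$. There are $h\in(0,1/50]$, $\kappa\in(0,1)$, $C_1$ and $b_0$ such that every $b\ge b_0$ admits a random vector $x_b\in\mathbb R^b$ with the following properties.*

*(a) $\mathbb E\|x_b\|^2\le C_1b$, and $\operatorname{tr}J\le C_1be^\rho$ surely at every log-SNR $\rho$.*

*(b) $\mathbb E\operatorname{tr}J\ge(\beta-\varepsilon)b$ for all $\rho\in[0,b]$.*

*(c) If $\rho$ is uniform on any interval of length $h$ in $[0,b]$, then*
$$\mathbb E\|J\|_F^2\ge(\beta-\varepsilon)b,\qquad\mathbb EH_{\kappa b}(J)\le(\beta^2+\varepsilon)b .$$

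*Proof.* For a small $h$ to be chosen, set
$$v=\frac1{e^h-1},\qquad t_0=\frac{v(1-\beta)}\beta,\qquad R=\frac12\log\Big(1+\frac1{v+t_0}\Big)\in\Big[\frac{\beta h}2,\frac h2\Big].$$
Apply Lemma 3 with
$$s_+^2=v+t_0e^{h/4},\qquad s_-^2=v+t_0e^{-h/2},\qquad \mathcal W=\{(v+t)^{-1}:|\log(t/t_0)|\le h/2\}.$$
Let $L=\lceil b/h\rceil$. With independent uniform indices $W_k$ and an independent standard Gaussian $z'$, define
$$x_b=t_0^{-1/2}\Big(\sum_{k=0}^Le^{-kh/2}c_{W_k}+e^{-Lh/2}\sqrt v\,z'\Big). \tag{7}$$

This is the sum of a vector $a$ of norm at most $C\sqrt b$ and an independent $\mathcal N(0,\nu I)$ with $\nu\le C$. Its posterior covariance is at most $\nu I+\operatorname{Cov}(a\mid y)$, which proves (a).

**Step 1: only one layer matters at a time.** Call the $k$th summand *layer $k$*, and call $kh$ its *threshold*. Rescale so that layer $k$ equals $c_{W_k}$. The observation noise then has variance $t_k=t_0e^{kh-\rho}$. If all later codewords were replaced by standard Gaussians, they and $z'$ would contribute variance exactly $v$.

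We record two facts. Both remain true if the layers are given arbitrary fixed signs.

- **(G)** If $\rho\le(k+1)h-h/4$, replacing all codewords after layer $k$ by standard Gaussians changes the law of the observation by at most $e^{-cb}$ in TV. This also holds conditionally on $W_0,\dots,W_k$.

  To see this, replace the layers $j=L,L-1,\dots,k+1$ in turn. Each is accompanied by independent Gaussian noise of variance $v+t_j\ge s_+^2$, so Lemma 3(a) applies.

- **(D)** If $\rho\ge kh+h/2$, the indices and signs of layers $0,\dots,k$ can be decoded with error probability at most $e^{-cb}$.

  For $j=0,\dots,k$, subtract the layers already decoded and add noise to lower the log-SNR to $jh+h/2$. By (G), what remains is close in law to $\pm c_{W_j}+s_-z$. Apply Lemma 3(b).

Polynomial factors in $L$ have been absorbed into $c$.

Given $\rho\in[0,b]$, choose $k$ with $|\rho-kh|\le h/2$ and put $t=t_k$. Reveal the earlier layers, using (D) and Lemma 5(a). Replace the later ones, using (G) at log-SNR $\rho+h/4$ and Lemma 5(b). This couples $J$ with the Jacobian of $c_W+\sqrt v\,z'$ at noise variance $t$, which is
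$$J'=\frac v{v+t}\,I+\frac t{(v+t)^2}\,\Sigma_{1/(v+t)}. \tag{8}$$
The coupling satisfies $\mathbb E\|J-J'\|_F\le e^{-cb}$. The moment bound in Lemma 1 then gives $\mathbb E\|J-J'\|_F^2\le e^{-cb}$, with a smaller $c$. The law of $J'$ depends only on $\rho-kh$, and not on any signs. It suffices to prove (b) and (c) for $J'$, with $\varepsilon/2$ in place of $\varepsilon$.

**Step 2: the trace and the total energy.** By (8), $\operatorname{tr}J'\ge\beta e^{-h/2}b$.

At $t=t_0e^{-h/2}$, Lemmas 3(b) and 5(a) give
$$\mathbb E\operatorname{tr}J'=\frac{bv}{v+t_0e^{-h/2}}+o(1).$$
At $t=t_0e^{h/2}$, Lemmas 3(a) and 5(b) give
$$\mathbb E\operatorname{tr}J'=\frac{b(v+1)}{v+1+t_0e^{h/2}}+o(1).$$
The main terms agree because $v+1=ve^h$. Integrating (1) over this period shows that the average of $\mathbb E\|J'\|_F^2$ is at least $\beta e^{-h/2}b-o(1)$.

**Step 3: the clipped energy.** Over a period, $t/(v+t)^2$ is at most $h$ and varies by a factor of at most $e^h$. It is also the derivative of $1/(v+t)$ with respect to $\rho$. Hence a uniform $\rho$ gives $1/(v+t)$ a density at most $2/w$ on $\mathcal W$.

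Take $\kappa=w^2\min_t t/(v+t)^2$, where the minimum is over a period. Then (8) gives
$$\sqrt{H_{\kappa b}(J')}\le\beta e^{h/2}\sqrt b+h\sqrt{H_{w^2b}(\Sigma_{1/(v+t)})}.$$
By Lemma 3(c) and Minkowski's inequality, the average of $\mathbb EH_{\kappa b}(J')$ is at most $(\beta e^{h/2}+h\sqrt{2C_0})^2b$. Since $C_0$ is absolute, we finish by choosing $h$ small and then $b_0$ large. ∎

### C.4 Proof of Theorem 2

**Step 1: the distribution.** Choose $\beta\in(\alpha,1-\eta^2)$, and then $\varepsilon>0$ such that
$$\beta-3\varepsilon>\alpha,\qquad\beta':=\frac{\beta^2+7\varepsilon}{\beta-3\varepsilon}<1-\eta^2 .$$
Take $h,\kappa,C_1,b_0$ from Lemma 4. Choose $\zeta\in(0,1)$ and $\Lambda\ge4$ with
$$2\zeta^2(1+1/h)\le\varepsilon,\qquad\frac{8C_1(1+1/h)}{\Lambda-2}\le\varepsilon .$$
Let $b_1$ be a constant that is large in terms of all these choices.

For an integer $1\le m\le n^{1/4}$, the vector $x$ consists of the following independent groups of coordinates:

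- $m$ Gaussian coordinates of variance $B^\Lambda$;
- for each integer $b\in[b_0,B]$, $m$ blocks, each a copy of $x_b$ multiplied by $(B/b)^{\Lambda/2}e^{\phi/2}$, where each block has its own phase $\phi\in[0,h]$.

Take $B$ as large as the dimension $n$ allows, and pad with zeros. Then $mB^2/2=(1-o(1))n$ and $B\ge n^{3/8}$. Lemma 4(a) gives $\operatorname{tr}\operatorname{Cov}(x)\le n^C$.

The phases are parameters of the distribution. We draw them independently and uniformly for now, and fix them in Step 5. Given the phases, $J$ is block diagonal. At log-SNR $\rho$, a block of size $b$ has the Jacobian of $x_b$ at log-SNR
$$\rho+\Lambda\log(B/b)+\phi. \tag{9}$$
Fix $\rho\le2n^{1/3}$, and put
$$b_*=B\min\{1,e^{\rho/\Lambda}\},\qquad Q=mb_*^2/2 .$$

**Step 2: expectations when $b_*\ge b_1$.** Set $\tau=\kappa\zeta b_*$. We divide the blocks into three groups.

*Blocks with $\zeta b_*\le b\le b_*$.* Their sizes sum to between $(1-\varepsilon)Q$ and $(1+\varepsilon)Q$. The quantity (9) lies between $0$ and $\max\{\rho,0\}+\Lambda\log(1/\zeta)+h$. This is at most $b$ for large $b_1$ and $n$. Thus Lemma 4(b,c) applies, and $\tau\le\kappa b$.

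*Blocks with $b<\zeta b_*$.* Their sizes sum to at most $2\zeta^2Q$. By (3), they contribute at most $\varepsilon Q$ to $\mathbb E\|J\|_F^2$.

*Blocks with $b>b_*$.* These occur only when $\rho<0$. By Lemma 4(a), each has trace at most
$$2C_1b\,(b_*/b)^\Lambda. \tag{10}$$
By (3), their contribution to $\mathbb E\|J\|_F^2$ is at most
$$2C_1m\Big(1+\frac1h\Big)\Big(b_*+\frac{b_*^2}{\Lambda-2}\Big)\le\varepsilon Q .$$

The Gaussian coordinates contribute at most $m\le\varepsilon Q$. Altogether,
$$\mathbb E\|J\|_F^2\ge(\beta-2\varepsilon)Q,\qquad\mathbb EH_\tau(J)\le(\beta^2+6\varepsilon)Q. \tag{11}$$
For $\rho\ge0$ we have $b_*=B$, and Lemma 4(b) gives $D\ge(\beta-2\varepsilon)Q\ge\alpha n$ for every choice of phases. This proves (2).

**Step 3: concentration.** For the Jacobian $J_i$ of block $i$, put
$$\xi_i=\frac{\operatorname{tr}J_i}{b_*},\qquad U_i=\frac{H_\tau(J_i)}{b_*^2}\le\xi_i,\qquad U_i'=\frac{\|J_i\|_F^2}{b_*^2}\le\xi_i^2 .$$
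These triples are independent across blocks. Let $K_0=\max\{3,2C_1\}$.

Blocks larger than $b_*$ have $\xi_i\le K_0$ surely, by (10). There are at most $mb_*$ other blocks. For each of them, Lemma 1 gives $\mathbb P(\xi_i>u)\le e^{-b_*u/8}$ for $u\ge3$.

Split according to whether $\xi_i\le K_0$, and use $e^u\le1+u+u^2$ on $[0,1]$. For $\theta=\varepsilon/(2K_0)$, this gives
$$\log\mathbb E\exp\Big(\theta\sum_iU_i\Big)\le\theta(1+\theta K_0)\sum_i\mathbb EU_i+mb_*e^{-cb_*}.$$
By (11), $\sum_i\mathbb EU_i\le m/2$. So, for large $b_1$, the sum $\sum_iU_i$ exceeds its mean by $\varepsilon m/2$ with probability at most $e^{-cm}$.

The same splitting, together with (3) and Step 2, gives
$$\sum_i\mathbb E(U_i')^2\le K_0^2\sum_i\mathbb EU_i'+mb_*e^{-cb_*}\le Cm .$$
A sum of independent nonnegative variables falls below its mean by $u$ with probability at most $\exp(-u^2/(2S))$, where $S$ is the sum of their second moments. Apply this with $u=\varepsilon m/2$.

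With probability at least $1-2e^{-cm}$, we therefore have
$$\|J\|_F^2\ge(\beta-3\varepsilon)Q,\qquad H_\tau(J)\le(\beta^2+7\varepsilon)Q .$$
On this event, at most $r:=\lceil m/(\kappa\zeta)^2\rceil$ eigenvalues exceed $\tau$, and
$$\|J\|_F\ge1,\qquad\sum_{j>r}\lambda_j(J)^2\le\beta'\|J\|_F^2. \tag{12}$$
Since $\beta'<1-\eta^2$, this implies $r_2(J)\le r$. It implies the same for every positive semidefinite matrix within a fixed Frobenius distance $c'>0$ of $J$.

**Step 4: very high noise, $b_*<b_1$.** Put $u=b_*^\Lambda$. Each Gaussian coordinate has eigenvalue $u/(1+u)\ge u/(1+b_1^\Lambda)$.

By (10), the blocks of size greater than $b_2\ge b_1$ have total squared Frobenius norm at most
$$4C_1^2mu^2\sum_{b>b_2}b^{2-2\Lambda}.$$
For a large constant $b_2$, this is at most $(1-\eta^2)/2$ times the contribution of the Gaussian coordinates. The remaining nonzero coordinates number at most $m(1+b_2^2)$. Hence $r_2(J)\le Cm$ surely.

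**Step 5: fixing the phases.** For (ii), choose $m=O(\log(2/\delta))$ with $2e^{-cm}\le\delta$. Average over the prescribed noise law. Fubini's theorem gives a choice of phases with the required property.

For (i), take a net of spacing $n^{-10}$ in $[\Lambda\log(b_1/B),\,2n^{1/3}]$. It has at most $n^{11}$ points. Choose $m=O(\log n)$ with $2n^{11}e^{-cm}\le1/(4n)$. For some choice of phases, (12) then fails with probability at most $1/(4n)$ at every net point.

By Lemma 5(c), the Jacobian at any other point of this interval can be coupled to one at a net point with expected Frobenius error $O(n^{-3})$. Markov's inequality and the margin $c'$ give $r_2(J)\le r$ with probability at least $1-1/(2n)$. Step 4 covers all higher noise levels. ∎

### C.5 Proof of Theorem 3

**(i)** By (4), $\operatorname{mmse}(\gamma)\le(1/V+\gamma/d)^{-1}$ for $\gamma\le\sigma^{-2}$. Hence
$$I:=I(x;y)\le\frac d2\log\Big(1+\frac V{d\sigma^2}\Big).$$
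The information density satisfies $\mathbb P(\iota<-u)\le e^{-u}$, so $\mathbb E\max\{\iota,0\}\le I+1$. Apply Lemma 6 with $\tau=2(I+1)/\delta$. Each of its two terms is at most $\delta/2$.

**(ii)** We hide an arbitrary Boolean function in the distribution $\mu$ built for Theorem 2(i).

**Step 1: the family.** Let $\rho=\log\sigma^{-2}$, and call a block *large* if $b\ge\zeta B$. Use (9) to express the thresholds of all layers in the global log-SNR. In one block of size $B$, mark the layer whose threshold $\rho_0$ lies in $(\rho-2h,\rho-h]$.

Let $\omega$ list the indices of all layers of large blocks whose thresholds are at most $\rho_0-h$. It is uniform on a finite set $\Omega$. Each large block contributes at least $(\rho-4h)/h$ layers, and $R\ge\beta h/2$. Thus
$$\log|\Omega|\ge\alpha n(\rho/2-2h),$$
so $|\Omega|\ge4(2\sigma)^{-\alpha n}$ for large $n$.

For $f:\Omega\to\{\pm1\}$, define $\mu_f$ by multiplying the marked layer by $f(\omega)$. The variance bound is preserved.

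**Step 2: every $\mu_f$ has low numerical rank.** Consider a log-SNR $\rho'\le\rho$.

Suppose $\rho'\le\rho_0-h/2$. Apply (G) at $\rho'+h/4$, conditionally on $\omega$. It replaces the marked layer and its successors by Gaussians, whatever the sign. By Lemma 5(b), the Jacobians of $\mu_f$ and $\mu$ can be coupled with expected error $e^{-cB}$.

Suppose instead $\rho'\ge\rho_0-h/2$. At log-SNR $\rho_0-h/2$, (G) shows that the joint laws of $(\omega,y)$ under $\mu_f$ and $\mu$ are within $e^{-cB}$. By (D), a single decoder recovers $\omega$ under both. This remains true at $\rho'$, because the decoder can add noise.

Reveal $\omega$ using Lemma 5(a). The two conditional distributions are products that differ only by a fixed sign in one block. For either sign, the Jacobian of that block is coupled to (8). So the Jacobians can again be coupled with expected error $e^{-cB}$.

The margin after (12) now gives $\mathbb E\,r_2(J)\le C\log n$ under $\mu_f$ whenever $b_*\ge b_1$.

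When $b_*<b_1$, the large blocks are still jointly a bounded vector plus an independent Gaussian. Their joint Jacobian has trace at most the sum of the bounds (10), which is $O(mB^{2-\Lambda}u)=o(u)$. They are independent of the other blocks, so Step 4 of Appendix C.4 still applies.

**Step 3: the function cannot be learned.** Since $\rho\ge\rho_0+h$, (D) also decodes the marked sign. There is thus a decoder, independent of $f$, that recovers $(\omega,f(\omega))$ from a draw of $p_\sigma$ with error $o(1)$.

Apply this decoder to an estimate $\hat p$, obtaining a law $\hat q$ on $\Omega\times\{\pm1\}$. Draw $f$ uniformly. Let $S\subseteq\Omega$ be the values of $\omega$ in the training sample, and put
$$a=\mathbb E\,\hat q(S\times\{\pm1\}),\qquad\mathcal E=\mathbb E\operatorname{TV}(\hat p,p_\sigma).$$

Testing the event $S\times\{\pm1\}$ gives $\mathcal E\ge a-N/|\Omega|-o(1)$.

Outside $S$, the values of $f$ are fair signs given the sample and its latent indices. Testing the complement of the graph of $f$ therefore gives $\mathcal E\ge(1-a)/2-o(1)$.

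Adding twice the second bound to the first yields
$$3\mathcal E\ge1-N/|\Omega|-o(1).$$
If $N\le|\Omega|/4$, some $\mu_f$ has expected error at least $1/4-o(1)>1/5$. ∎

## D AUXILIARY RESULTS

**Lemma 5.** *Let $J$ be the Jacobian of $x\in\mathbb R^n$ at noise level $\sigma$, and let $\delta\le1$. In each case below, $J$ and $J'$ can be coupled so that $\mathbb E\|J-J'\|_F\le Cn\sqrt\delta$.*

*(a) $J'=\operatorname{Cov}(z\mid y,\omega)$, where $(x,\omega)$ is independent of $z$ and the discrete variable $\omega$ can be decoded from $y$ with error probability at most $\delta$.*

*(b) $J'$ is the Jacobian of $x'$ at level $\sigma$, and $\operatorname{TV}(x+\theta\sigma z,\,x'+\theta\sigma z)\le\delta$ for a fixed $\theta\in(0,1)$. Here $C$ depends on $\theta$.*

*(c) $J'$ is the Jacobian of $x$ at a log-SNR $\rho'$ with $\sqrt n\,|\rho-\rho'|\le\delta$.*

*Proof.* Let $\pi,\pi'$ be random probability measures with expected fourth moments $O(n^2)$ and $\mathbb E\operatorname{TV}(\pi,\pi')=O(\delta)$. Write
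$$\operatorname{Cov}\pi=\tfrac12\iint(u-u')(u-u')^T\,d\pi(u)\,d\pi(u').$$
Cauchy–Schwarz with respect to the measure $\mathbb E|\pi\otimes\pi-\pi'\otimes\pi'|$ gives
$$\mathbb E\|\operatorname{Cov}\pi-\operatorname{Cov}\pi'\|_F\le Cn\sqrt\delta. \tag{13}$$

For (a), the two conditional laws of $z$ have expected TV distance at most
$$\mathbb E\Big[1-\sum_j\mathbb P(\omega=j\mid y)^2\Big]\le2\,\mathbb E\Big[1-\max_j\mathbb P(\omega=j\mid y)\Big]\le2\delta ,$$
so (13) applies.

For the other cases, we use the following fact. If two joint laws of $(u,y)$ are within $\delta$ in TV and their $y$-marginals are maximally coupled, then the conditional laws of $u$ have expected TV distance at most $3\delta$.

For (b), write $y=x+\theta\sigma z_1+\sqrt{1-\theta^2}\,\sigma z_2$. The two joint laws of $(z_2,y)$ are within $\delta$. By Lemma 1, $\operatorname{Cov}(z_2\mid y)=I+(1-\theta^2)(J-I)$. Apply (13).

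For (c), Pinsker's inequality shows that the two joint laws of $(x,y)$ are within $C\delta$. Apply (13) to $u=(y-x)/\sigma$. Changing the normalization from $\sigma$ to the other noise level costs at most $Cn|\rho-\rho'|$. ∎

The last lemma is the standard soft-covering bound; see Hayashi (2006).

**Lemma 6.** *Let $p(y\mid x)$ be a channel with input law $\mu$, output density $p(y)$, and information density $\iota(x;y)=\log(p(y\mid x)/p(y))$. For independent $x_1,\dots,x_N\sim\mu$ and any $\tau$,*
$$\mathbb E\operatorname{TV}\Big(\frac1N\sum_ip(\cdot\mid x_i),\,p\Big)\le\mathbb P(\iota>\tau)+\frac12\sqrt{e^\tau/N}.$$

*Proof.* Split the ratio $e^{\iota(x_i;y)}$ according to whether $\iota>\tau$. The part above $\tau$ contributes at most $\mathbb P(\iota>\tau)$ to the expected TV distance. For each $y$, the remaining part has second moment at most $e^\tau$. Its empirical average therefore has mean absolute deviation at most $\sqrt{e^\tau/N}$. Integrate against $p(y)/2$. ∎
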